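# Theory of Preferences and Sequential Equilibrium: Learning from the Path of Play in Novel Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether players who attribute preferences to one another can learn to play equilibria of games they have never seen. Each of $n$ players knows only her own utility over $N$ outcomes, and the profile of utilities lies in a known finite set $U$. An arbitrary finite game with perfect recall arrives each period, and only the path of play is publicly observed. We construct strategies in which every move is a myopic best response to the most favorable of a public set of conjectures, each consistent with the history and with everyone's rationality. (A player who moves twice in a game is treated as two agents.) If all players use these strategies, play is a sequential equilibrium outcome in all but an expected $4\sqrt{KT\ln|U|/p}$ of the first $T$ periods. Here $K$ bounds the number of moves in a game, and $p$ is a lower bound on the probability that chance permits any given path. For games of perfect information with strict preferences and no chance moves, explicit deterministic strategies miss the backward induction outcome in $O(\min\{T,\sqrt{nNKT\ln N},\,nN^2\})$ periods. When games may depend on the history, this is optimal up to a factor $O(\sqrt{\ln N})$ among all strategies under which last movers choose sincerely.

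## 1. Introduction

A player has a *theory of preferences* if she treats the choices of others as evidence about what they want, and carries this evidence into unfamiliar games. Robalino and Robson (2016) argue that this capacity evolved because strategic environments keep changing. Kimbrough, Robalino, and Robson (2017), henceforth KRR, measure its value in a two-stage game built from four of $N$ outcomes. The first mover needs on the order of $N^4$ examples if she learns game by game, $N^2$ if she learns her opponent's pairwise choices, and $N$ if she also uses transitivity.

Behind these results lies a larger question. Game theory usually assumes that players know each other's preferences and disregard incredible threats. Can a theory of preferences produce such play among players who start out ignorant?

The model in KRR cannot answer this. Only one player learns, the games are drawn uniformly, and every example displays the opponent's entire equilibrium strategy. The subjects in their experiments, by contrast, saw choices only at the nodes that were reached, and learned mainly from their own matches. When play itself must generate the evidence, two difficulties arise. A player who is wary of a subgame never finds out what would happen there. And the choice of an opponent who is still learning reflects her beliefs as well as her preferences.

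We show that both difficulties can be overcome in all finite games with perfect recall. We let an adversary choose a new game each period, and we let the players see only the path of play. Nobody trembles, and nobody takes an action she regards as inferior in order to learn from it. Each mover has a set of conjectures that fit the evidence and the rationality of all players, and she best responds to the most favorable one.

Our main result (Proposition 1) is that strategies of this kind reach *sequential equilibrium*. It assumes that the utilities come from a known finite set, that the games have bounded size, and that the chance probabilities of paths are bounded away from zero. If the set consists of all strict rankings, the time needed for play to be an equilibrium in most periods is of order $N\ln N$. Nearly the best rate in KRR is thus attained with every player learning, with no off-path data, and with no assumption on how games are drawn.

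We then consider games of perfect information with strict preferences and no chance moves. Here the strategies are simple: each player heads for the best outcome that the others might let her reach. We bound the number of periods in which backward induction fails (Proposition 2). We also show that the bound is nearly optimal, provided last movers choose sincerely (Proposition 3). In the worst case, transitivity speeds up learning when games are small relative to the set of outcomes, and gives no advantage in order of magnitude when they are large. Finally, for such games of bounded size, we find the critical rate at which new outcomes can arrive (Corollary 1).

Three limitations should be stated at the outset. First, the players are myopic and all follow the prescribed strategies. We do not claim that a patient player could not gain by misleading the others. Second, Proposition 1 is a possibility result: its conjectures are selected by a public rule designed to make play informative, and need not be easy to compute. Third, that proposition treats successive moves of one player as made by separate agents with the same utility. Proposition 2 does not.

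### 1.1. Related Literature

What was known about learning to play refinements? Most of the literature studies one game played many times. Without enough experimentation, play may settle at a self-confirming equilibrium (Fudenberg and Kreps, 1995). Patient, long-lived Bayesians experiment enough to reach Nash equilibrium (Fudenberg and Levine, 1993), but need not reach the backward induction outcome (Fudenberg and Levine, 2006). Knowledge of opponents' payoffs narrows the self-confirming outcomes (Dekel, Fudenberg, and Levine, 1999), but that knowledge is what our players lack.

Backward induction has been obtained from mutations (Hart, 2002), from random exploration (Jehiel and Samet, 2005), and from observation of whole strategies (Clark, Fudenberg, and He, 2022). The recent paper "Off-Path Experimentation and Equilibrium Selection" (2026) obtains it in a class of steady-state limits, for games in which nobody moves twice along a path. Our players neither experiment deliberately nor need to meet the same game twice.

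Jordan (1991) and Kalai and Lehrer (1993) obtain Nash equilibrium from Bayesian learning with private payoffs, again in a fixed game. Yorulmaz and Başar (2026) learn utilities from paths of play, using payments to steer the players. Kremer, Mansour, and Perry (2014) induce myopic agents to explore by controlling their information. Our model has no payments, and its history is public.

The closest model is that of Robalino and Robson (2016), in which all roles learn from public play. They fix a tree of perfect information and assign outcomes to it at random. The number of outcomes at date $t$ is of order $t^{1/\alpha}$, and their players learn if $\alpha>2$. For our strategies $\alpha>1$ suffices, even if the trees and the assignments are adversarial.

Which ideas do we borrow? Optimism is a standard device in reinforcement learning (Brafman and Tennenholtz, 2002). Sturtevant and Bowling (2006) back up sets of outcomes through a tree when opponents' preferences are partly known. Our conjectures adapt rationalizability (Pearce, 1984), and one lemma uses the perturbed agent form of Selten (1975). The tradeoff behind our square-root bounds is that of "apple tasting" (Helmbold, Littlestone, and Long, 2000). The device of raising the weight of a hypothesis that is overruled without being tested comes from Chase and Mehalel (2024).

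In apple tasting a single learner can test whatever she likes. Here a test requires several self-interested players to pass through a node, and the aim is an equilibrium that depends on nodes nobody visits. Our contribution is to show that enough tests can always be arranged.

## 2. Theoretical Considerations

There are $n\geq 2$ players and a finite set $Z$ of $N$ outcomes. A *profile* $u=(u_1,\dots,u_n)$ lists a von Neumann–Morgenstern utility function on $Z$ for each player. The true profile $u^*$ belongs to a commonly known finite set $U$, with $|U|\geq2$. Player $i$ knows only $u_i^*$. In the *ordinal case*, $U$ consists of all profiles of bijections from $Z$ to $\{1,\dots,N\}$, so that $\ln|U|\leq nN\ln N$.

In each period $t=1,2,\dots$ the players are shown a finite extensive form $g_t$ with perfect recall. Each terminal node is labeled with an outcome, and labels may repeat. The players play $g_t$ once and all observe the terminal node. They do not observe each other's utilities.

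A *move* is an action of a player at one of her information sets. Every information set has at least two moves. There are known constants $K\geq 2$ and $p\in(0,1]$ with the following properties. Each $g_t$ has at most $K$ moves, and the product of the chance probabilities along any path is at least $p$. (Without chance moves, $p=1$.) The games are otherwise unrestricted, and $g_t$ may depend on the history in any way.

Period $t$ is a *failure* if the distribution over terminal nodes induced by the players' behavior is not induced by any sequential equilibrium (Kreps and Wilson, 1982) of $g_t$ with utilities $u^*$. Let $F_T$ be the number of failures in the first $T$ periods.

### 2.1. Strategies

A strategy makes a player's behavior depend on the public history, the current game, and her own utility. Given the strategies, a profile $u$ is *refuted* once some player makes a move that she would have made with probability zero under $u$. Let $V_t$ be the set of profiles not refuted before period $t$. It is public, and it always contains $u^*$.

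An *assessment* $c$ consists of a behavior strategy profile and beliefs at every information set. It is *consistent* if it is a limit of completely mixed strategy profiles together with their Bayesian beliefs. For a move $a$ at an information set $h$ of player $i$, let $\pi_u(a,c)$ be the expectation of $u_i$ when beliefs at $h$ are those of $c$, the move $a$ is made, and $c$ is followed afterwards. The move is *optimal for $u$ against $c$* if it maximizes $\pi_u(\cdot,c)$ at $h$.

DEFINITION 1: *A set $M$ of moves in $g_t$ is self-justifying if each of its moves is optimal, for some $u\in V_t$, against some consistent assessment that uses only moves in $M$. Let $M_t$ be the largest self-justifying set. A conjecture is a consistent assessment that uses only moves in $M_t$.*

Unions of self-justifying sets are self-justifying, so $M_t$ is well defined. It contains the support of every sequential equilibrium of every $u\in V_t$, and hence a move at every information set. A conjecture thus attributes to each mover unrefuted preferences and a best response to a conjecture of her own.

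An *outlook* is a nonempty closed set $C$ of conjectures. A move is a *best response to $C$ for $u$* if it maximizes
$$\max_{c\in C}\pi_u(a,c)$$
among the moves $a$ at its information set. Such a move is optimal, in the ordinary sense, against the conjecture that attains this maximum.

DEFINITION 2: *A profile of optimistic strategies assigns an outlook and a tie-breaking lottery over moves to each information set, as a function of the public history and the current game. The mover draws a move from the lottery. She makes it if it is a best response to the outlook for her utility. Otherwise she makes the first best response in a fixed order.*

A player's own utility enters only through her best response. In particular, she cannot select a conjecture so as to send a message. Two examples show what simpler approaches miss.

*Example 1.—* In the game of KRR, suppose Player 1's payoffs are 4 and 5 in the left subgame, and 1 and 7 in the right. Player 2 would give her 5 on the left and 7 on the right. The two default rules that KRR describe, max-min and 50-50, both send Player 1 to the left. If this game recurs and only the path is observed, she never corrects her mistake. ||

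*Example 2.—* Player 1 either stops, with outcome $w$, or passes. Player 2 then either stops, with outcome $x$, or passes. Player 3 then chooses $y$ or $z$. It is known that Player 1 ranks $x$ first and $w$ second, and that Player 2 ranks $y\succ x\succ z$. Backward induction gives $w$ if Player 3 prefers $y$, and $x$ if she prefers $z$.

Suppose Players 1 and 2 always do backward induction with the same imputed ranking for Player 3. Then one of them always stops, and Player 3's ranking is never learned. Optimists learn it at once. Player 1 passes because she hopes that Player 2 expects $z$, and Player 2 passes because she hopes for $y$. Learning is driven by a false belief about another player's belief. ||

Our strategies keep track of the unrefuted profiles as follows.

DEFINITION 3: *Fix thresholds $\theta_t\in(0,1/K]$. Every profile starts with weight one, and $\mu_t$ is the distribution on $V_t$ proportional to the weights in period $t$. In each period the strategies designate a set $W_t\subseteq V_t$ of credible profiles. After play, refuted profiles are discarded, and the weight of each remaining profile outside $W_t$ is multiplied by $1+p\theta_t$.*

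A profile that is repeatedly ignored but never refuted therefore gains weight until it can no longer be ignored.

### 2.2. Learning

Our main result follows. The proof is in Appendix A.

PROPOSITION 1: *Suppose $U$ is finite. Suppose every game has perfect recall, at most $K$ moves, and a product of chance probabilities of at least $p$ along each path.*

*1) For each $T$ there is a profile of optimistic strategies such that, for every $u^*\in U$ and every sequence of games,*
$$E[F_T]\leq 4\sqrt{KT\ln|U|/p}.$$

*2) There is a profile of optimistic strategies such that, for every $u^*\in U$ and every infinite sequence of games, the expected total number of failures is at most $(|U|-1)/p$.*

The second part gives exact equilibrium play from some date on, with probability one. The first part gives the speed. In the ordinal case, the expected fraction of failures is at most $\varepsilon$ over any horizon
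$$T\geq 16\,nKN\ln N/(p\varepsilon^2).$$
The number of terminal nodes, which is the exponent of $N$ for the naive learner of KRR, does not enter the exponent here.

The players need not learn $u^*$, and in general they cannot, since parts of a tree may be out of reach of rational play. The proof rests on a dichotomy. Consider the part of the tree that can be reached by moves which a substantial weight of profiles would be willing to make. If some outlook divides the profiles at an information set in this part, then play can be led there, and a substantial weight is refuted. If no outlook divides them, a fixed point argument yields one pattern of play that nearly all profiles accept. They accept it even when they are optimistic about the rest of the tree. They therefore also accept it when the rest of the tree is filled in with sequentially rational behavior.

## 3. Games of Perfect Information

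Throughout this section the games have perfect information and no chance moves, and we are in the ordinal case. Only rankings matter. We extend each ranking to terminal nodes by favoring the leftmost among nodes with the same outcome. Each profile $u$ then determines a unique backward induction move $b_u(v)$ at each decision node $v$. We identify a move with the child to which it leads.

### 3.1. Strategies

A system of *menus* assigns a nonempty set $A(v)$ of children to each decision node $v$. These are the moves publicly regarded as possible. Let $R(v)$ be the set of terminal nodes reachable from $v$ by moves in the menus.

DEFINITION 4: *Given the menus, player $i$'s target $f_i(v)$ is defined recursively. At a terminal node it is that node. At her own node it is her favorite among the targets at all children. At another player's node $v$ it is her favorite among the targets at the children in $A(v)$. At each of her own nodes $v$, she moves toward $f_i(v)$.*

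This strategy is optimal at all of her nodes against a single pure strategy profile of the others, namely the one that picks from each menu the move best for her. There is thus no need to split her into agents.

It remains to specify the menus. Call the last node on the realized path whose menu is not just the move actually made the *critical node*, if there is one. Lemma 5 below shows that the mover at this node prefers the realized terminal node to every node of $R(w')$, for each child $w'$ that she did not choose. This inference is valid even though other choices on the path may reflect mistaken hopes.

DEFINITION 5: *ToP players keep a record of the comparisons between distinct outcomes that were revealed at past critical nodes. One terminal node is known to beat another, for a given player, if the record says so or if the two have the same outcome and the first lies to the left. The menus are built from the end of the tree. A child $w$ is omitted from $A(v)$ exactly when, for some other child $w'$, every node of $R(w')$ is known to beat every node of $R(w)$ for the mover at $v$.*

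These players make no use of transitivity. Their computations take time polynomial in the size of the game and of the record.

DEFINITION 6: *ToP\* players use the weights of Definition 3, with $p=1$. They start from $W=V_t$ and scan the tree repeatedly in a fixed order. Whenever a node $v$ has a child $w$ such that*
$$0<\mu_t\{u\in W:b_u(v)\neq w\}<\theta_t,$$
*they delete these dissenting profiles from $W$. The set that finally remains is $W_t$, and $A(v)=\{b_u(v):u\in W_t\}$.*

These players disregard small minorities of profiles and are optimistic about the rest. In the game of KRR, they use ToP\* strategies in the sense of that paper.

### 3.2. Learning

The next two results are proved in Appendices B and C.

PROPOSITION 2: *Consider any strict preferences and any sequence of games of perfect information without chance moves.*

*1) ToP players have at most $nN(N-1)/2$ failures in total, whatever the sizes of the games.*

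*2) If every game has at most $K$ moves, then for each $T$ there is a constant threshold with which ToP\* players have*
$$F_T\leq4\sqrt{nNKT\ln N}.$$

Say that *last movers are sincere* if a player whose available moves all end the game always picks her best outcome. This holds for all the strategies above. Without some such requirement, players could simply broadcast their rankings in code.

PROPOSITION 3: *Let $n\geq2$, $N\geq3$, $K\geq4$ and $T\geq 1$. Take any strategies, possibly randomized, under which last movers are sincere. There are strict preferences, and a history-dependent sequence of two-stage games of perfect information with at most $K$ moves and no chance moves, such that*
$$E[F_T]\geq2^{-10}\min\left\{T,\ \sqrt{nNKT},\ nN^2\right\}.$$

The better of the two strategies in Proposition 2 is therefore optimal up to a factor $O(\sqrt{\ln N})$, for all these values of the parameters. Up to logarithms, the worst-case time needed to make failures rare is
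$$nN\cdot\min\{K,N\}.$$
For small games this is the linear rate of KRR. For games with at least $N$ moves it is their quadratic rate, and no use of transitivity can improve its order.

Now let the set of outcomes grow. Suppose $g_t$ uses outcomes from a set $Z_t$ of size $N_t$, where $Z_1\subseteq Z_2\subseteq\cdots$. When new outcomes arrive, ToP\* players divide the weight of each profile equally among its extensions. The following result is proved in Appendix D.

COROLLARY 1: *Consider strict preferences and games of perfect information with at most $K$ moves and no chance moves.*

*1) If $N_t=O(t^{1/\alpha})$ for some $\alpha>1$, then ToP\* players with $\theta_t=1/(K+\ln t)$ have $F_T/T\to0$ on every sequence of games.*

*2) Suppose $K\geq4$ and one new outcome arrives each period. There is a sequence of games and a distribution over preferences such that every period is a failure with probability at least $1/2$, under any strategies with sincere last movers.*

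## 4. Conclusions

This paper shows that attributing preferences to others can support sequential equilibrium among myopic players who see only the path of play and need never meet the same game twice. It requires a finite set of candidate utilities, and bounds on the size of the games and on their chance probabilities. For games of perfect information with strict preferences and no chance moves, we determine the worst-case speed of this learning up to a logarithmic factor.

The results point to two things that theory of mind should include besides the attribution of preferences. One is optimism about what has not yet been seen. The other is an allowance for the beliefs of others, since the choice of a hopeful opponent cannot always be read as a comparison of final outcomes. Example 2 suggests a simple experiment on both. It remains open whether similar bounds hold when players have different histories, or when they are patient enough to deceive.

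## Appendices

### A. Proof of Proposition 1

We use two standard facts about finite games with perfect recall. A sequential equilibrium exists (Kreps and Wilson, 1982). A consistent assessment is a sequential equilibrium if and only if every move it uses is optimal against it (Hendon, Jacobsen, and Sloth, 1996).

We begin with the accounting for the weights. Let $\rho_t$ be the $\mu_t$-probability of the profiles refuted in period $t$. Call period $t$ a *test* if the expectation of $\rho_t$, given the history, $g_t$ and $u^*$, is at least $p\theta_t$.

LEMMA 1: *Suppose that in every period (i) $\mu_t(V_t\setminus W_t)\leq K\theta_t$, and (ii) the period is a failure only if it is a test or $u^*\notin W_t$. Then*
$$E\left[\sum_{t\leq T}\theta_t\,\mathbf 1\{t\text{ is a failure}\}\right]\leq\frac{2\ln|U|}{p}+2K\sum_{t\leq T}\theta_t^2.\tag{1}$$
*If $\rho_t\geq p\theta_t$ surely in every test, the inequality holds without the expectation.*

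*Proof.* Let $S_t$ be the total weight of $V_t$, so that $S_1=|U|$. By (i),
$$S_{t+1}/S_t\leq1-\rho_t+pK\theta_t^2.$$
Hence $\ln S_{T+1}\leq\ln|U|-\sum_t\rho_t+pK\sum_t\theta_t^2$.

The true profile is never refuted, so $S_{T+1}$ is at least its weight. Since $\ln(1+x)\geq x/2$ on $[0,1]$, it follows that
$$\sum_t\frac{p\theta_t}{2}\,\mathbf 1\{u^*\notin W_t\}+\sum_t\rho_t\leq\ln|U|+pK\sum_t\theta_t^2.$$
Take expectations, use the definition of a test, and apply (ii). The last assertion follows from the same display without taking expectations. ■

We now construct optimistic strategies that satisfy (i) and (ii). Fix a period and drop the subscript $t$. For a move $a$ and an outlook $C$, let
$$m(a,C)=\mu\{u\in V:a\text{ is a best response to }C\text{ for }u\}.$$
Call $a$ *inducible* if $m(a,C)\geq\theta$ for some outlook $C$. We record two observations.

First, for every information set and every outlook $C$, some move there has $m(a,C)\geq1/K\geq\theta$. This is because every profile has a best response and there are at most $K$ moves.

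Second, every inducible move $a$ belongs to $M$. Indeed, $a$ is optimal for some $u\in V$ against some conjecture, so $M\cup\{a\}$ is self-justifying.

Call a node *accessible* if all the players' moves on the path to it are inducible. Let $H$ be the collection of information sets that contain an accessible node. Let $g'$ be the game obtained from $g$ by deleting the inaccessible nodes. Its information sets correspond to the members of $H$, and its moves are the inducible moves there.

There are two cases. Wherever we specify no outlook below, we use the set of all conjectures and break ties in favor of the first move.

**Case 1.** *There is a move $a$ at some $h\in H$, and an outlook $C$, with $\theta\leq m(a,C)\leq1-\theta$.*

Set $W=V$, and pick an accessible node $v\in h$. For each move $a'$ on the path to $v$, assign to its information set an outlook $C'$ with $m(a',C')\geq\theta$, and break ties in favor of $a'$. Assign $C$ to $h$, and break ties in favor of $a$. By perfect recall these information sets are distinct, so the assignment is well defined.

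With probability at least $p$, chance does not take play off this path before one of the following happens.

- A player leaves the path instead of making the move $a'$. This refutes every profile for which $a'$ is a best response to $C'$.
- The node $v$ is reached. If $a$ is made, this refutes every profile for which $a$ is not a best response to $C$. If $a$ is not made, it refutes every profile for which $a$ is one.

In each event $\rho\geq\theta$. The period is therefore a test, and (i) and (ii) hold.

**Case 2.** *For every move $a$ at an information set in $H$, and every outlook $C$, either $m(a,C)<\theta$ or $m(a,C)>1-\theta$.*

Say that an assessment of $g$ *extends* an assessment $c'$ of $g'$ if it has the same behavior and beliefs on $H$. In particular, at the information sets in $H$ it gives probability zero to deleted moves and nodes.

LEMMA 2: *Let $c'=(\sigma,\beta)$ be a consistent assessment of $g'$.*

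*1) For any behavior $\tau$ at the information sets outside $H$, some consistent assessment of $g$ extends $c'$ and prescribes $\tau$ outside $H$.*

*2) For any profile $u$, some consistent assessment $c$ of $g$ extends $c'$ and uses, outside $H$, only moves that are optimal for $u$ against $c$.*

*Proof.* Take completely mixed profiles $\sigma^j$ of $g'$ that converge to $\sigma$ and whose Bayesian beliefs converge to $\beta$. Let $r_j>0$ be the least probability of any accessible node under $\sigma^j$, and put $\delta_j=r_j/j$.

At each $h\in H$, follow $\sigma^j$ with probability $1-\delta_j$, and otherwise choose uniformly among all the moves of $g$ at $h$. Outside $H$, use any completely mixed behavior $\tau^j$.

The path to an accessible node meets only information sets in $H$. The probability of such a node therefore differs from its probability under $\sigma^j$ by at most $K\delta_j$. An inaccessible node has probability at most $\delta_j$, because the first non-inducible move on its path is made at an accessible node, and hence in $H$. Since $\delta_j/r_j\to0$, the beliefs on $H$ converge to $\beta$, whatever the $\tau^j$. Along a subsequence, the $\tau^j$ and the remaining beliefs converge as well. The limit is a consistent assessment that extends $c'$.

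For part 1, choose $\tau^j\to\tau$.

For part 2, fix the behavior on $H$ as above. Give each information set outside $H$ to a separate agent, who has its owner's utility under $u$ and must put probability at least $1/(jK)$ on every move. Let $\tau^j$ be a Nash equilibrium among these agents. Every information set is reached with positive probability, so any move that is not optimal given the Bayesian beliefs receives the minimum probability. A move with positive probability in the limit is thus optimal for all large $j$ in the subsequence. By continuity it is optimal in the limit. ■

For a consistent assessment $c'$ of $g'$, let $C(c')$ be the set of conjectures that extend it. Inducible moves belong to $M$. So, by part 1 of Lemma 2, the behaviors outside $H$ that occur in $C(c')$ are exactly those that use only moves in $M$. This set of behaviors is nonempty and compact, and does not depend on $c'$. In particular $C(c')$ is nonempty. It is also closed, so it is an outlook.

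LEMMA 3: *There is a consistent assessment $c'=(\sigma,\beta)$ of $g'$ such that $m(a,C(c'))\geq\theta$ for every move $a$ used by $\sigma$.*

*Proof.* For $h\in H$, let $B_h(c')$ be the set of moves $a$ at $h$ with $m(a,C(c'))\geq\theta$. By the first observation it is nonempty. By definition its members are inducible, so they are moves of $g'$.

Fix a move $a$ at $h$. For $c\in C(c')$, the payoff $\pi_u(a,c)$ is a continuous function of $c'$ and of the behavior outside $H$. Its maximum over $C(c')$ is a maximum over a fixed compact set of behaviors, and so is continuous in $c'$. For each $u$, the set of $c'$ such that $a$ is a best response to $C(c')$ is therefore closed. Since $V$ is finite, the set
$$\{c':a\in B_h(c')\}\tag{2}$$
is a finite union of finite intersections of such sets, and is closed too.

Fix $\eta\in(0,1)$, and consider the behavior profiles of $g'$ that give every move probability at least $\eta/K$. They form a nonempty compact convex set, on which the Bayesian beliefs $\beta^\sigma$ depend continuously on $\sigma$. Map $\sigma$ to the set of profiles that, at each $h$, put weight $1-\eta$ on a lottery over $B_h(\sigma,\beta^\sigma)$ and weight $\eta$ on the uniform lottery over the moves of $g'$ at $h$.

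This correspondence maps the set into itself and has nonempty convex values. Its graph is closed because the sets (2) are closed. Kakutani's theorem gives a fixed point $\sigma^\eta$.

Let $c'=(\sigma,\beta)$ be a limit point of $(\sigma^\eta,\beta^{\sigma^\eta})$ as $\eta\to0$. It is consistent. A move at $h$ used by $\sigma$ belongs to $B_h(\sigma^\eta,\beta^{\sigma^\eta})$ for all small $\eta$ along the convergent subsequence. Since (2) is closed, it belongs to $B_h(c')$. ■

Take $c'=(\sigma,\beta)$ from Lemma 3. Assign to each $h\in H$ the outlook $C(c')$ and the tie-breaking lottery $\sigma(h)$. Let $W$ be the set of $u\in V$ for which every move used by $\sigma$ is a best response to $C(c')$.

Because we are in Case 2, each such move has $m(a,C(c'))>1-\theta$. There are at most $K$ of them, so $\mu(V\setminus W)\leq K\theta$. This is (i). The next lemma gives (ii).

LEMMA 4: *If $u^*\in W$, the period is not a failure.*

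*Proof.* Every mover in $H$ follows $\sigma$, so play stays in $g'$ and has the distribution induced by $\sigma$. Let $c$ be the extension of $c'$ given by part 2 of Lemma 2 for $u^*$. It induces the same distribution, so it suffices to show that $c$ is a sequential equilibrium for $u^*$.

The moves that $c$ uses on $H$ are inducible, and so lie in $M$. Those it uses outside $H$ are optimal against $c$ for $u^*\in V$. Adding them to $M$ therefore gives a self-justifying set, so they already lie in $M$. Thus $c$ is a conjecture, and $c\in C(c')$.

Let $a$ be a move used by $\sigma$ at $h\in H$. Under any member of $C(c')$, beliefs at $h$ are concentrated on accessible nodes, and play after $a$ follows $\sigma$ within $g'$. So $\pi_{u^*}(a,\cdot)$ is constant on $C(c')$. For any other move $\tilde a$ of $g$ at $h$,
$$\pi_{u^*}(a,c)=\max_{\hat c\in C(c')}\pi_{u^*}(a,\hat c)\geq\max_{\hat c\in C(c')}\pi_{u^*}(\tilde a,\hat c)\geq\pi_{u^*}(\tilde a,c),$$
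where the first inequality holds because $u^*\in W$.

Every move used by $c$, in $H$ or outside it, is thus optimal against $c$. Since $c$ is consistent, it is a sequential equilibrium. ■

We can now prove part 1 of the proposition. Put $\theta=\sqrt{\ln|U|/(pKT)}$. If $\theta>1/K$, the claimed bound exceeds $T$ and holds for any threshold. Otherwise, use this threshold in every period. Then (1) gives
$$E[F_T]\leq\frac{2\ln|U|}{p\theta}+2K\theta T=4\sqrt{KT\ln|U|/p}.$$

For part 2, use the constant threshold $\theta=\min\{1/K,1/|U|\}$. Suppose the weights on $V_t$ are equal, as they are initially. Then every nonempty subset of $V_t$ has probability at least $\theta$. In Case 2, the inequality $m(a,C)>1-\theta$ therefore forces $m(a,C)=1$. So $W_t=V_t$ in both cases, and the weights remain equal.

Failures then occur only in Case 1. Each such period refutes at least one profile with probability at least $p$, and at most $|U|-1$ profiles can ever be refuted. The expected number of such periods is thus at most $(|U|-1)/p$. ■

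### B. Proof of Proposition 2

The key step is the inference drawn at the critical node.

LEMMA 5: *Fix the menus and a profile $u$. Suppose play according to Definition 4 under $u$ ends at the terminal node $x$ and has a critical node $v$, at which player $i$ chooses the child $w$. Then $R(w)=\{x\}$, and $u_i$ ranks $x$ above every node of $R(w')$ for every other child $w'$ of $v$.*

*Proof.* After $v$, every menu on the path consists only of the move that was made. So $R(w)=\{x\}$.

Player $i$'s target does not change along the path from $v$ onward. At her own nodes she moves toward it, and at the others' nodes the menu contains only the move made. Hence $f_i(v)=x$.

By induction from the end of the tree, $f_i(w')$ is at least as good for her as every node of $R(w')$. Since $v$ is her own node, $f_i(v)$ is better for her than $f_i(w')$ for every child $w'\neq w$. ■

*Part 1.* Suppose the record is true at the start of a period. By induction from the end of the tree, $b_{u^*}(v)\in A(v)$ for every $v$. Indeed, the backward induction terminal node of each child $w$ lies in $R(w)$, so a true record cannot exclude the best child. In particular, the menus are nonempty. By Lemma 5, the record remains true after the period.

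If there is no critical node, every move on the path is the only one in its menu. The path is then the backward induction path, and the period is not a failure.

Suppose there is a critical node $v$, and use the notation of Lemma 5. If no new comparison entered the record, then $x$ was already known to beat every node of $R(w')$ for every $w'\neq w$. Since $R(w)=\{x\}$, all these children were omitted from the menu, so $A(v)=\{w\}$. This contradicts the definition of the critical node.

Every failure therefore adds a new comparison to the record. A true record holds at most $nN(N-1)/2$ comparisons.

*Part 2.* We verify the conditions of Lemma 1 with $p=1$.

There are at most $K/2$ decision nodes. As long as no node has been used twice in Definition 6, the deleted probability is less than $\theta_tK/2\leq1/2$, so $\mu_t(W)>1/2\geq\theta_t$. Once a node $v$ has been used, all profiles in $W$ agree there. The probability of dissent from any child of $v$ is then either zero or $\mu_t(W)$, so $v$ cannot be used again. This proves (i), and shows that the menus are nonempty.

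If there is no critical node and $u^*\in W_t$, the path is the backward induction path, as in part 1.

Suppose there is a critical node $v$, and let
$$D=\{u\in W_t:b_u(v)\neq w\}.$$
This set is nonempty because $A(v)\neq\{w\}$. Since the deletions have stopped, $\mu_t(D)\geq\theta_t$.

Take $u\in D$, and put $w'=b_u(v)$. The backward induction moves of $u$ all lie in the menus. They therefore lead from $w$ to $x$, and from $w'$ to some $x'\in R(w')$. As $b_u(v)=w'$, the utility $u_i$ ranks $x'$ above $x$. By Lemma 5, play under $u$ could not have produced the observed path. So $u$ is refuted.

Thus $\rho_t\geq\theta_t$ whenever there is a critical node, which proves (ii). Play is deterministic, so (1) holds without the expectation. The threshold $\theta=\min\{1/K,\sqrt{\ln|U|/(KT)}\}$ gives the result as in Appendix A, since $\ln|U|\leq nN\ln N$. ■

### C. Proof of Proposition 3

Put
$$q=\lfloor(N-1)/2\rfloor,\qquad I=(n-1)q,\qquad k=\min\{\lfloor(K-1)/3\rfloor,\lceil q/2\rceil\}.$$
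Let $d$ be an integer with $k\leq d\leq q$, to be chosen later. Select from $Z$ a safe outcome $s$, a set of $q$ *prizes*, and *benchmarks* $y_1,\dots,y_d$.

Player 1 has a fixed ranking that puts the prizes above $s$, and $s$ above the benchmarks. Every other player ranks $y_1\succ\dots\succ y_d$.

An *item* is a pair $(j,z)$ of a player $j\neq1$ and a prize $z$, so there are $I$ items. Each item independently receives a number $r$, uniform on $\{1,\dots,2d\}$. Player $j$ prefers $z$ to $y_\ell$ if and only if $\ell\geq r$. Complete these rankings in any fixed way.

Every item starts at level $\ell=1$. Each period, the first $k$ items that have not been retired are offered. Player 1 either takes $s$ or *enters* an offered item $(j,z)$. If she enters, player $j$ chooses between $z$ and $y_\ell$, where $\ell$ is the item's level. The item is retired if $z$ is chosen or if $\ell=d$. Otherwise its level rises by one.

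This game has $3k+1\leq K$ moves. The procedure continues while at least $k$ items remain, and so at least until more than $I/2$ have been retired. After that, any games may be used.

Last movers are sincere. Conditional on Player 1's information, the numbers $r$ of the remaining items are therefore independent, and an item at level $\ell$ has $r$ uniform on $\{\ell,\dots,2d\}$. The probability that its prize would be chosen lies between $1/(2d)$ and $1/(d+1)$.

If Player 1 enters, the outcome is a benchmark with probability at least $1/2$. A benchmark is never the equilibrium outcome, since she could have taken $s$. If she takes $s$, the outcome is wrong whenever some offered prize would have been chosen. This has probability at least
$$1-\left(1-\frac1{2d}\right)^k\geq 1-e^{-k/(2d)}\geq\frac{k}{4d}.$$
Each period of the procedure is thus a failure with probability at least $k/(4d)$. Moreover, $E[F_T]\geq E[\xi]/2$, where $\xi$ is the number of entries during the procedure in the first $T$ periods.

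An entry leads to a prize with probability at most $1/d$, and retiring an item without a prize takes $d$ entries. The expected number of retirements is therefore at most $2E[\xi]/d$.

If $E[\xi]\geq Id/8$, then $E[F_T]\geq Id/16$. Otherwise, fewer than $I/4$ retirements are expected. By Markov's inequality, the procedure then lasts all $T$ periods with probability at least $1/2$, so $E[F_T]\geq Tk/(8d)$. In either case,
$$E[F_T]\geq\frac1{16}\min\{Id,\ Tk/d\}.\tag{3}$$

Now let $\lambda=\sqrt{Tk/I}$, and choose $d$ as follows.

- If $\lambda\leq k$, take $d=k$. The minimum in (3) is $T$.
- If $\lambda\geq q$, take $d=q$. The minimum is $Iq$.
- Otherwise, take $d=\lceil\lambda\rceil\leq2\lambda$. The minimum is at least $\sqrt{IkT}/2$.

Hence $E[F_T]\geq\frac1{32}\min\{T,\sqrt{IkT},Iq\}$.

We have $q\geq N/4$, $I\geq nN/8$ and $k\geq\min\{K,N\}/8$. So $Iq\geq nN^2/32$ and $\sqrt{IkT}\geq\frac18\sqrt{nNT\min\{K,N\}}$. When $K>N$, we also use $\sqrt{nN^2T}\geq\min\{T,nN^2\}$. This gives the stated bound on average over the random preferences, and therefore for at least one profile. ■

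### D. Proof of Corollary 1

For part 1, fix $T$. Whether a profile is credible or refuted in period $t$ depends only on its restriction to $Z_t$. Every profile of rankings of $Z_t$ has the same number of extensions to $Z_T$. Up to period $T$, the strategies therefore coincide with those that use $Z_T$ from the start.

Appendix B shows that (1) holds for these strategies with $p=1$ and without the expectation. The thresholds are decreasing, and $\sum_{t\leq T}\theta_t^2=O(T/\ln^2T)$. Hence
$$F_T\leq2(K+\ln T)\Big(nN_T\ln N_T+K\sum_{t\leq T}\theta_t^2\Big)=O\!\left(T^{1/\alpha}\ln^2T+\frac{T}{\ln T}\right)=o(T).$$

For part 2, let $z_t$ be the new outcome in period $t$. Player 1 either takes $s$ or lets Player 2 choose between $z_t$ and a fixed outcome $y$. Player 1 ranks $z_t\succ s\succ y$. Player 2 prefers $z_t$ to $y$ with probability $1/2$, independently across periods. The equilibrium outcome is $z_t$ or $s$, each with probability $1/2$, independently of Player 1's information. Whichever move she makes, the outcome is wrong with probability $1/2$. ■
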